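\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{lovasz}{Lov\'asz's Theorem}

\newcommand{\eps}{\epsilon}

\title{\bf A Simple Approximation Algorithm for Vertex Cover on Dense $k$-Partite Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karpinski, Schmied and Viehmann showed that, for fixed $k$, Vertex Cover on
$\eps$-dense $k$-partite $k$-uniform hypergraphs with a given partition can be
approximated in polynomial time within $k/(2+(k-2)\eps)$. We give a short proof
for every fixed $k\geq 2$. It replaces their recursion by one loop that adds the
missing edges, and their induction by one counting argument.
\end{abstract}

\section{Introduction}

A \emph{vertex cover} of a hypergraph is a set of vertices that meets every edge,
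and the \emph{Vertex Cover} problem asks for a smallest such set. If all edges have
$k$ vertices, the union of a maximal matching is at most $k$ times larger than the
optimum. Khot and Regev~\cite{KR08} proved that the Unique Games Conjecture rules
out every smaller constant ratio.

Better ratios are available for $k$-partite $k$-uniform hypergraphs whose partition
is known. Lov\'asz~\cite{L75} obtained the ratio $\frac k2$ by linear programming,
and Aharoni, Holzman and Krivelevich~\cite{AHK96} showed that this equals the
integrality gap of his relaxation. For $k\geq 3$, Guruswami and Saket~\cite{GS10}
proved the ratio optimal under the Unique Games Conjecture. Sachdeva and
Saket~\cite{SS11} gave a nearly matching NP-hardness result for $k\geq 4$.

Density is a second source of improvement. For dense graphs, Karpinski and
Zelikovsky~\cite{KZ97} guess a large part of an optimal cover and apply a general
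approximation algorithm to the remaining edges. This scheme was carried over to
dense hypergraphs by Bar-Yehuda and Kehat~\cite{BK04} and by Cardinal et
al.~\cite{CKSV10}, and to dense balanced $k$-partite hypergraphs in~\cite{CKSV11}.
Karpinski, Schmied and Viehmann~\cite{KSV11} then reached the ratio
$k/(2+(k-2)\eps)$ for all $\eps$-dense $k$-partite $k$-uniform hypergraphs,
balanced or not, with $k$ fixed and the partition given. They also proved
conditional lower bounds, which we do not revisit.

In this paper, we reprove their main theorem, the upper bound, using a simpler way
of finding a large part of an optimal cover.

\section{Definitions and Notations}

Throughout, $k\geq 2$ is a constant. Let $V_1,\dots,V_k$ be disjoint nonempty sets,
called \emph{classes}, with $|V_1|\geq\dots\geq|V_k|$. Let $V$ be their union, and
put $n=|V|$ and
\[
T=V_1\times\dots\times V_k .
\]
We identify a tuple in $T$ with the set of its entries. A \emph{$k$-partite
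$k$-uniform hypergraph} $H=(V_1,\dots,V_k,E)$ is specified by its classes and an
edge set $E\subseteq T$, all of which belong to the input. For $\eps\in[0,1]$, it is
\emph{$\eps$-dense} if $|E|\geq\eps|T|$. For $S\subseteq V$, we write $H_S$ for the
hypergraph with the same classes whose edges are the edges of $H$ that avoid $S$.

For $a\in T$ and $v\in V_i$, let $a[v]$ be the tuple $a$ with its $i$th entry
replaced by $v$. For $F\subseteq T$ and $a\in T\setminus F$, we define
\[
N_F(a)=\{v\in V \mid a[v]\in F\}.
\]

As in~\cite{KSV11}, the one result we use without proof is the case $\eps=0$, in
which density plays no role.

\begin{lovasz}[\cite{L75}; see also {\cite[Theorem 1.1]{SS11}}]
There is a polynomial time algorithm that, given a $k$-partite $k$-uniform
hypergraph $G$ with its partition, returns a vertex cover $L(G)$ of $G$ whose size
is at most $\frac k2$ times the minimum.
\end{lovasz}

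\section{Our Results}

We obtain Theorem~1 of~\cite{KSV11} with the same ratio and under the same
assumptions. In particular, the algorithm is deterministic and the classes may have
different sizes.

The proof in~\cite{KSV11} sorts a class by degree and branches on its first vertex
outside an optimal cover. It then recurses on the $(k-1)$-uniform hypergraph induced
by that vertex. This hypergraph may be sparser than the original one, so an induction
has to offset the density lost at each level against the vertices collected there.

Our algorithm only \emph{adds} edges, so no density is ever lost. It needs no
ordering by degree, no induced hypergraphs and no induction on $k$. The part of the
optimum that it finds is a single set $N_F(a)$. The gain is in simplicity, and we
claim no improvement in running time.

The ingredients have the following sources. Completing each candidate set by
Lov\'asz's algorithm and comparing the result with $V_k$ is taken
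from~\cite{KSV11}. Lemma~\ref{lem:expand} below is a form of the well-known edge
expansion of a product of complete graphs (cf.\ Alon and Milman~\cite{AM85}), and we
prove it by the canonical path encoding of Jerrum and Sinclair~\cite{JS89}. Turning a
set into a new edge when it is not contained in an unknown independent set is also a
step in the container algorithm of Campos and Samotij~\cite[Section 3.1]{CS24}. Our
contribution is the observation that adding edges in the order supplied by edge
expansion yields the theorem. We are not aware of an earlier proof along these lines.

\section{Approximation Algorithm}

This section contains the complete proof of the following theorem.

\begin{theorem}[Karpinski, Schmied and Viehmann~\cite{KSV11}]\label{thm:main}
For every fixed $k\geq 2$ and every $\eps\in[0,1]$, Vertex Cover in $\eps$-dense
$k$-partite $k$-uniform hypergraphs with a given partition can be approximated in
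polynomial time within the ratio
\[
\frac{k}{2+(k-2)\eps}\,.
\]
\end{theorem}

The idea is a dichotomy. Let $C$ be an optimal cover and let $a$ be a non-edge. If
$a$ avoids $C$, then all of $N_E(a)$ is forced into $C$. If $a$ meets $C$, then we may
add $a$ as an edge, and $C$ remains a cover. So all we need is a non-edge that forces
many vertices.

\begin{lemma}\label{lem:expand}
If $F\subsetneq T$ and $|F|\geq\eps|T|$, then some $a\in T\setminus F$ satisfies
$|N_F(a)|\geq\eps|V_k|$.
\end{lemma}

\begin{proof}
Let $s$ be the maximum of $|N_F(a)|$ over $a\in T\setminus F$. Given a pair $(x,y)$
with $x\in T\setminus F$ and $y\in F$, swap the first entries of the two tuples, then
the second entries, and so on. This turns the left tuple from $x$ into $y$, so there
is a first swap, say the $i$th, that moves it into $F$. Let $(a,b)$ be the pair just
before this swap, and let $v=b_i$. Then
\[
a\in T\setminus F,\qquad v\in N_F(a),\qquad v\in b .
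\]
The triple $(a,v,b)$ determines $(x,y)$: the class of $v$ tells us $i$, and we undo
the first $i-1$ swaps. There are $|T\setminus F|$ choices for $a$, then at most $s$
for $v$, and then $|T|/|V_i|\leq|T|/|V_k|$ for $b$. Hence
\[
|T\setminus F|\cdot|F|\;\leq\;|T\setminus F|\cdot s\cdot\frac{|T|}{|V_k|}\,,
\]
and so $s\geq|V_k|\,|F|/|T|\geq\eps|V_k|$.
\end{proof}

The example of~\cite[Lemma 2]{KSV11} shows that this bound is sharp. If $F$ consists
of all tuples that meet a set $U\subsetneq V_k$, then $|F|/|T|=|U|/|V_k|$, and
$N_F(a)=U$ for every $a\in T\setminus F$.

Figure~\ref{fig:alg} shows the algorithm. It does not need to know $\eps$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm $Saturate(\cdot)$}\\[1ex]
Input: a $k$-partite $k$-uniform hypergraph $H=(V_1,\dots,V_k,E)$
\begin{enumerate}
\item Set $F=E$ and record the cover $V_k$.
\item WHILE $F\neq T$ DO:
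  \begin{enumerate}
  \item Choose $a\in T\setminus F$ for which $S=N_F(a)$ is largest.
  \item Record the cover $S\cup L(H_S)$.
  \item Add $a$ to $F$.
  \end{enumerate}
\item RETURN a smallest recorded cover $A$.
\end{enumerate}
\end{minipage}}
\caption{Algorithm $Saturate(\cdot)$}
\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every recorded set is a vertex cover of $H$. There are at most $|T|\leq n^k$ rounds,
each of which takes polynomial time.

Let $C$ be an optimal vertex cover of $H$. If $C$ contains a whole class, then
$|A|\leq|V_k|\leq|C|$ and $A$ is optimal. Otherwise some tuple avoids $C$. This tuple
is not in $E$, so it is chosen in some round.

Consider Step 2(a) of the \emph{first} round in which the chosen tuple $a$ avoids $C$.
The set $F$ consists of $E$ and the tuples chosen earlier, so $C$ meets every member
of $F$. For each $v\in S$, the tuple $a[v]\in F$ therefore meets $C$, and it can do so
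only in $v$. Thus $S\subseteq C$. Since $C\setminus S$ covers $H_S$, Lov\'asz's theorem
gives
\[
|A|\;\leq\;|S|+\tfrac k2\,\bigl(|C|-|S|\bigr).
\]
As $F\supseteq E$, Lemma~\ref{lem:expand} gives $|S|\geq\eps|V_k|\geq\eps|A|$.
Together, these bounds yield
\[
k|C|\;\geq\;2|A|+(k-2)|S|\;\geq\;\bigl(2+(k-2)\eps\bigr)|A| . \qedhere
\]
\end{proof}

\section{Further Research}

The algorithm calls Lov\'asz's algorithm once for every non-edge of $H$, although the
analysis uses only one of these calls. It would be interesting to know whether a
deterministic polynomial time algorithm can reach the same ratio with $O(n)$ calls.

\end{document}
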